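# Separate Shrinkage Estimators for Gaussian Uplift Regression and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uplift regression estimates the difference between the coefficients of a treatment model and a control model. Rudaś and Jaroszewicz showed that shrinking the two least squares fits jointly improves on their plain difference for orthogonal designs with $p\ge6$ predictors. Their experiments suggested that shrinking each fit on its own is inadequate. We determine how far both conclusions extend, assuming fixed full-rank designs, normal errors with known variances and $p\ge3$. For every design we give separately shrunk models whose difference improves on least squares and is admissible, so that no estimator, joint or not, dominates it. For $p\ge5$ this difference is proper Bayes, although independent proper priors never give a minimax uplift estimator. We then find the exact limit of separate shrinkage with $K$ groups. Separate estimators can be minimax for all linear combinations of the groups, and admissible for all combinations involving at least $m$ groups, if and only if $K\le2m$. The lower bound covers all measurable estimators. Finally, the joint estimator of Rudaś and Jaroszewicz is minimax under their loss if and only if the two Gram matrices are proportional and $p\ge6$.

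## 1 Introduction

The effect of an action is often predicted by fitting one model to the treated individuals, fitting another to the controls, and subtracting. This is convenient, because each model can be built without the other group's responses and reused in later comparisons.

Consider a store which tests free delivery. The effect on sales is the difference between two regression functions. If free delivery lowers the margin from 30% to 20%, the effect on profit is a different combination of the same functions, with weights $0.2$ and $-0.3$. A second offer adds a third group and further combinations. We would like to fit each group once and have all such quantities estimated well.

We now fix the notation. In group $k=1,\dots,K$ we observe
$$y_k=X_k\beta_k+\varepsilon_k,\qquad \beta_k\in\mathbb R^p.$$
**Throughout the paper, $p\ge3$, each $X_k$ is fixed and of full column rank, and the errors $\varepsilon_k\sim N(0,\sigma_k^2I)$ are independent, with known $\sigma_k>0$.** The ordinary least squares (OLS) estimators are $\hat\beta_k\sim N(\beta_k,\Sigma_k)$, where $\Sigma_k=\sigma_k^2(X_k'X_k)^{-1}$.

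For a nonzero $c\in\mathbb R^K$, write $\beta_c=\sum_kc_k\beta_k$ and $\hat\beta_c=\sum_kc_k\hat\beta_k$. Uplift regression is the case $K=2$, $c=(1,-1)$, in which $\hat\beta_c$ is called *double regression*.

An estimator $\delta$ of $\beta_c$ is judged by
$$\mathrm{MSE}(\delta)=\mathrm E\,(\delta-\beta_c)'W(\delta-\beta_c),$$
where $W$ is known and positive definite. We replace $\beta_k$ by $W^{1/2}\beta_k$ and $X_k$ by $X_kW^{-1/2}$, so all formulas below are in coordinates where $W=I$.

An estimator is *minimax* if its MSE never exceeds the constant MSE of $\hat\beta_c$. It is *admissible* if no estimator based on the data of all groups has an MSE that is nowhere larger and somewhere smaller. It is *proper Bayes* if it is the posterior mean of $\beta_c$ under a probability distribution on $(\beta_1,\dots,\beta_K)$. Proper Bayes estimators are admissible.

A family of estimators $\delta_1,\dots,\delta_K$ is *separate* if $\delta_k$ uses no responses other than $y_k$. It is *fully minimax* if $\delta_c=\sum_kc_k\delta_k$ is minimax for every $c$.

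Our goal is to decide when a fully minimax separate family can leave no room for uniform improvement. All its combinations can be admissible exactly when there are at most two groups. All its pairwise uplifts can be admissible exactly when there are at most four. Joint shrinkage has no such limit.

### 1.1 Literature overview

Rudaś and Jaroszewicz [11] proposed four shrinkage estimators for uplift regression. They proved that one of them, whose two factors are chosen jointly, dominates double regression when $X_1'X_1=X_2'X_2=I$, $\sigma_1=\sigma_2=1$ and $p\ge6$. They left other designs open.

Full minimaxity is the same as minimaxity under matrix quadratic loss, and the closest earlier results concern that loss with $\Sigma_k=I$. Abu-Shanab, Kent and Strawderman [1] showed that separate James–Stein estimators are fully minimax when their constant is at most $2(p-2)/K$. Matsuda and Strawderman [9, Section 4.4] obtained fully minimax generalized Bayes estimators from the priors $\prod_k\|\beta_k\|^{-a}$ with $a\le(p-2)/K$, and from joint priors. These results do not decide whether any $\delta_c$ is admissible. We show that the constant of [1] constrains the bias of every fully minimax separate family, and that it determines when admissibility is possible.

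For one group, Strawderman [14] found proper Bayes minimax estimators when $p\ge5$, and Berger [2] treated arbitrary covariances and quadratic losses. Brown [5] related admissibility to the tails of the marginal density. His criterion concerns the whole mean vector, whereas estimating $\beta_c$ leaves $p(K-1)$ nuisance parameters. Nuisance parameters are known to affect admissibility in location problems [3, 10].

We use Berger's estimators, Blyth's method [4] and Stein's identity [13]. The differential inequality for the bias goes back to Stein [12] and Strawderman [15], and improving an estimator whose marginal density has heavy tails is Brown's idea [5]. The new steps are a dependent prior which removes the nuisance parameters without changing the estimator, and a lower bound for separate families which needs no symmetry or smoothness.

Section 2 recalls two known estimators. Section 3 states the main results, Section 4 compares them with joint shrinkage, and Section 5 concludes. Proofs are in the Appendix.

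## 2 Known shrinkage estimators

### 2.1 The Strawderman–Berger estimator

For $a>0$ and $w\ge0$, let
$$F_a(w)=\int_0^1u^{a/2-1}e^{-uw}\,du,\qquad \rho_a(w)=-\frac{2wF_a'(w)}{F_a(w)}=a-\frac{2}{e^wF_a(w)}.$$
The last equality follows by integration by parts. It shows that $\rho_a$ increases strictly from $0$ to $a$. Note also that $F_a(w)=O(w^{-a/2})$.

Put $z_k=\Sigma_k^{-1}\hat\beta_k=X_k'y_k/\sigma_k^2$ and $\eta_k=\mathrm E\,z_k=\Sigma_k^{-1}\beta_k$. The estimators of [2, 14] have the form $\hat\beta_k+g(z_k)$, where for some $\lambda>0$
$$g(z)=\nabla\log F_a(\lambda\|z\|^2/4)=-\rho_a(\lambda\|z\|^2/4)\,\frac{z}{\|z\|^2}.$$
The function $g$ is bounded and Lipschitz. Since $\rho_a$ increases,
$$\operatorname{div}g\le-\frac{(p-2)\rho_a}{\|z\|^2},\qquad \|g\|^2=\frac{\rho_a^2}{\|z\|^2}.\tag{1}$$

### 2.2 The joint MSE-minimizing estimator

In [11], $K=2$ and the loss matrix is $W=X_1'X_1+X_2'X_2$. Let $Y$ be the $p\times2$ matrix with columns $\hat\beta_1$ and $-\hat\beta_2$. Put $\tau_k=\operatorname{Tr}\Sigma_k$, $\tau=(\tau_1,\tau_2)'$ and $\Gamma=\operatorname{diag}(\tau)$.

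With known variances, as in the dominance proof of [11], the two shrinkage factors solve $(Y'Y+\Gamma)\alpha=Y'Y(1,1)'$. The resulting estimator is
$$\hat\beta^U_{SMSE}=Y\alpha=\hat\beta_1-\hat\beta_2-Y(Y'Y+\Gamma)^{-1}\tau.\tag{2}$$
It is a regularized relative of the Efron–Morris estimator [7].

## 3 Separate shrinkage estimators for uplift regression

We first give the construction and then show that no separate family has a wider range of admissibility.

### 3.1 Admissible separate estimators

**Definition 1.** *Let $a=2(p-2)/K$ and let $\lambda_k$ be the smallest eigenvalue of $\Sigma_k$. The* separate shrinkage family *is*
$$\tilde\beta_k=\hat\beta_k-\rho_a(\lambda_k\|z_k\|^2/4)\,\frac{z_k}{\|z_k\|^2},\qquad k=1,\dots,K.$$

**Theorem 1.** *Under the assumptions of Section 1, let $c$ have $m\ge1$ nonzero entries. Then $\tilde\beta_c=\sum_kc_k\tilde\beta_k$*

1. *has a strictly smaller MSE than $\hat\beta_c$ at every parameter value;*
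2. *is admissible if $K\le2m$;*
3. *is proper Bayes, for a prior depending on $c$, if $Kp<2m(p-2)$.*

With two groups, therefore, the treatment model, the control model, the uplift and every other combination are minimax and admissible at the same time. The uplift estimator is proper Bayes when $p\ge5$.

### 3.2 Lower bounds for all separate estimators

**Theorem 2.** *Under the assumptions of Section 1, let $\delta_1,\dots,\delta_K$ be any fully minimax separate family, and let $1\le m\le K$. There is a set $S$ of $m$ groups such that, for every $c$ with support $S$, the estimator $\delta_c$*

1. *is inadmissible if $K>2m$;*
2. *is not proper Bayes if $Kp\ge2m(p-2)$.*

The conditions in the two theorems are complementary, so they are exact for every design. For $K\ge2$ they give the following table.

| Requirement on a fully minimax separate family | Achievable exactly when |
|---|---|
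| Every combination is admissible | $K=2$ |
| Every pairwise uplift is admissible | $K\le4$ |
| Every pairwise uplift is proper Bayes | $K=2$ and $p\ge5$, or $K=3$ and $p\ge9$ |

The next result asks for minimaxity of the uplift estimator only. By the *gain* of an estimator we mean the MSE of double regression minus its own MSE.

**Theorem 3.** *Under the assumptions of Section 1, let $K=2$, let $\delta_1,\delta_2$ be separate, and let $\delta_1-\delta_2$ be minimax.*

1. *The estimator $\delta_1-\delta_2$ is not Bayes for any proper prior under which $\beta_1$ and $\beta_2$ are independent.*
2. *Suppose $\eta_1$ and $\eta_2$ are each uniform on the ball $\{\|\eta\|\le R\}$, with any dependence between them. Then the average gain is at most $4p(p-2)/R^2$. For $\eta_1=\eta_2$, the estimator $\tilde\beta_1-\tilde\beta_2$ attains this bound up to a factor $1+o(1)$ as $R\to\infty$.*

Thus the prior in Theorem 1 must link the two groups, even though its Bayes estimator is a difference of separately fitted models.

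## 4 Comparison with joint shrinkage

Joint shrinkage has two advantages. The first concerns the size of the gain. If $\Sigma_1=\Sigma_2=I$ and $\beta_1=\beta_2$, the James–Stein estimator applied to $\hat\beta_1-\hat\beta_2$ gains $2(p-2)$, however large the common coefficients are. By Theorem 3, the average gain of every minimax separate estimator vanishes as they grow. This is consistent with the weak performance of separate shrinkage in the experiments of [11].

The second advantage is that the limit on the number of groups disappears. The following estimator is a version of the Frobenius norm shrinkage in [9].

**Proposition 1.** *Under the assumptions of Section 1, put $\|z\|^2=\sum_k\|z_k\|^2$, $\lambda=\min_k\lambda_k$ and*
$$\delta_k=\hat\beta_k-\rho_{2(p-2)}(\lambda\|z\|^2/4)\,z_k/\|z\|^2.$$
*For every $K$ and every $c\ne0$, the estimator $\delta_c$ is minimax and admissible. It is proper Bayes if $p\ge5$.*

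The particular joint estimator (2), however, keeps its guarantee only on a very small set of designs.

**Theorem 4.** *Under the assumptions of Section 1, let $K=2$ and $W=X_1'X_1+X_2'X_2$. Then $\hat\beta^U_{SMSE}$ is minimax if and only if $X_1'X_1$ is a scalar multiple of $X_2'X_2$ and $p\ge6$.*

The dimension six in [11] is therefore sharp, and orthogonality can be relaxed only to proportionality. If the entries of the design matrices are drawn from a joint density, the realized design violates this condition with probability one. Theorem 1 applies to all those designs.

## 5 Conclusions and future work

In the normal linear model with known variances and $p\ge3$, two separately shrunk models can give an uplift estimator which dominates double regression and cannot itself be dominated. Under full minimaxity, admissibility of all pairwise uplifts is achievable with up to four groups and impossible with five or more. Admissibility does not imply a large gain, and Theorem 3 quantifies that restriction.

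We have not treated unknown variances. The prior in our construction depends on the ratios of the $\sigma_k$, so that case seems to need another idea.

## A Proofs of Theorem 1 and Proposition 1

Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$. The letter $C$ denotes positive constants which may change from line to line.

The vector $z=(z_1,\dots,z_K)$ is sufficient and has covariance $\Sigma^{-1}$, where $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_K)$. Conditioning on $z$ preserves separateness. It strictly lowers any finite MSE unless it leaves the estimator unchanged. In all the proofs we may therefore restrict attention to functions of $z$.

Fix $c\ne0$ and define
$$V=\sum_kc_k^2\Sigma_k,\qquad t=V^{-1}\hat\beta_c,\qquad s_k=z_k-c_kt.$$
The pair $(t,s)$ is a linear change of coordinates, with $s$ ranging over a subspace of dimension $p(K-1)$. Since $\operatorname{Cov}(z_k,\hat\beta_c)=c_kI$, the vectors $t$ and $s$ are independent. Differentiation in $t$ at fixed $s$ is $\nabla_t=\sum_kc_k\nabla_{z_k}$.

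We have $Vt\sim N(\beta_c,V)$. Hence, for $G$ bounded and Lipschitz in $t$, Stein's identity gives
$$\mathrm{MSE}(\hat\beta_c+G)-\operatorname{Tr}V=\mathrm E\,[\,2\operatorname{div}_tG+\|G\|^2\,].\tag{3}$$
If a finite prior gives $z$ the marginal density $M$, then the posterior mean of $\beta_c$ is
$$\hat\beta_c+\nabla_t\log M=\nabla_t\big(\tfrac12t'Vt+\log M\big).\tag{4}$$
The function in parentheses is the logarithm of a Laplace transform in $t$, so it is convex in $t$.

Multiplying $M$ by a function of $s$ does not change (4). The next lemma exploits this.

**Lemma 1.** *Let $M(z)=\int e^{-z'Qz/2}\,\nu(dQ)$, where $\nu$ is a nonzero finite measure on symmetric matrices with $0\preceq Q\preceq\Sigma/2$. Suppose that $M\le C\langle s\rangle^d\langle t\rangle^{-d}$. Then $\delta=\hat\beta_c+\nabla_t\log M$ is admissible if $d\ge p-2$, and proper Bayes if $d>p$.*

*Proof.* For $0\le q<1$, the function $e^{-qx^2/2}$ is a multiple of the convolution of the $N(0,1)$ density with $e^{-qx^2/(2(1-q))}$. By simultaneous diagonalization, $e^{-z'Qz/2}$ is the marginal density of a nonnegative prior measure whenever $0\preceq Q\prec\Sigma$. The same holds for mixtures of such functions. The mass of the prior equals the integral of its marginal density.

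Choose $\kappa>0$ such that $16\kappa(\|s\|^2+\|t\|^2)\le z'\Sigma z$ for all $z$, and put $M_0=Me^{-\kappa\|s\|^2}$. For $0\le v\le2\kappa$, the function $M_0e^{-v\|t\|^2}$ is a mixture of the above kind with $Q\preceq3\Sigma/4$. It is therefore a marginal density. Moreover,
$$\int M_0\,ds\le C\langle t\rangle^{-d}.\tag{5}$$
If $d>p$, then $M_0$ is integrable, and (4) shows that $\delta$ is proper Bayes.

Now let $d\ge p-2$. For $\gamma>0$ and $0<\epsilon\le\kappa$, put
$$h(w)=\gamma\int_0^1u^{\gamma-1}e^{-\kappa uw}\,du,\qquad M_1=M_0\,h(\|t\|^2)\,e^{-\epsilon\|t\|^2}.$$
The function $h$ decreases from $1$ to $0$. Since $w^\gamma h(w)$ increases, $w|h'|\le\gamma h$. Also, $h\to1$ pointwise as $\gamma\to0$.

The function $M_1$ is the marginal density of a finite prior, whose Bayes estimator is $\delta^*=\delta+2t(h'/h-\epsilon)$. Use (5), the bound $\langle t\rangle^{-d}\le\|t\|^{2-p}$ and the substitution $w=\|t\|^2$. With $C$ independent of $\gamma$ and $\epsilon$, we get
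$$\begin{aligned}\int\|\delta^*-\delta\|^2M_1&\le C\int_0^\infty w\Big(\frac{h'^2}{h}+\epsilon^2he^{-\epsilon w}\Big)dw\\&\le C\gamma+C\int_0^\infty xe^{-x}h(x/\epsilon)\,dx.\end{aligned}$$
The last integral tends to zero as $\epsilon\to0$.

Suppose the MSE of $\delta^\circ$ is nowhere larger than that of $\delta$. Comparing Bayes risks gives $\int\|\delta^\circ-\delta^*\|^2M_1\le\int\|\delta-\delta^*\|^2M_1$, and so
$$\int\|\delta^\circ-\delta\|^2M_1\le4\int\|\delta^*-\delta\|^2M_1.$$
Let $\epsilon\to0$ and then $\gamma\to0$. Fatou's lemma gives $\int\|\delta^\circ-\delta\|^2M_0=0$. Hence $\delta^\circ=\delta$ almost everywhere. ∎

*Proof of Theorem 1.* Write $\tilde\beta_k=\hat\beta_k+g_k(z_k)$ and $G=\sum_kc_kg_k$. By the Cauchy–Schwarz inequality, the integrand in (3) is at most
$$\sum_kc_k^2\big(2\operatorname{div}g_k+K\|g_k\|^2\big).$$
By (1) this is negative almost everywhere, since $K\rho_a<2(p-2)$. This proves part 1.

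Next, $G=\nabla_t\log M$ for $M=\prod_kF_a(\lambda_k\|z_k\|^2/4)$. This $M$ is a mixture as in Lemma 1, with $Q=\operatorname{diag}(u_k\lambda_kI/2)$ and $u_k\in[0,1]$. Its $k$th factor is at most $C\langle z_k\rangle^{-a}$.

If $c_k\ne0$, then $c_kt=z_k-s_k$ gives $\langle t\rangle\le C\langle z_k\rangle\langle s\rangle$. Lemma 1 thus applies with $d=ma=2m(p-2)/K$, and parts 2 and 3 follow. ∎

*Proof of Proposition 1.* We may take $\|c\|=1$. Put $a=2(p-2)$ and $v=\sum_kc_kz_k$, so that $\delta_c=\hat\beta_c+G$ with $G=-\rho_av/\|z\|^2$. We have $\|v\|\le\|z\|$, $\operatorname{div}_tv=p$ and $\nabla_t\|z\|^2=2v$. Hence
$$2\operatorname{div}_tG+\|G\|^2\le\rho_a\big(\rho_a-2(p-2)\big)/\|z\|^2\le0,$$
which proves minimaxity.

Finally, $G=\nabla_t\log M$ for $M=F_a(\lambda\|z\|^2/4)$, and $M\le C\langle z\rangle^{-a}\le C\langle t\rangle^{-a}$. Apply Lemma 1 with $d=2(p-2)$. ∎

## B Proof of Theorem 2

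Write $\delta_k=\hat\beta_k+g_k(z_k)$. Minimaxity of $\delta_k$ gives $\mathrm E\|g_k\|^2\le4\operatorname{Tr}\Sigma_k$ at every parameter value. In particular,
$$\sup_x\int_{\|y-x\|\le1}\|g_k(y)\|\,dy<\infty.\tag{6}$$

**Step 1: the groups share a bound on their biases.** The bias $b_k(\eta_k)=\mathrm E\,g_k(z_k)$ is smooth. Put $q_k=-2\operatorname{div}b_k$. Differentiating the normal density gives $2\,\mathrm E(\hat\beta_k-\beta_k)'g_k=-q_k$. By independence and Jensen's inequality,
$$\operatorname{Tr}V-\mathrm{MSE}(\delta_c)\le\sum_kc_k^2q_k(\eta_k)-\Big\|\sum_kc_kb_k(\eta_k)\Big\|^2.\tag{7}$$
Full minimaxity makes the right side nonnegative for all $c$ and all $\eta_k$. In particular, $q_k\ge\|b_k\|^2$.

For $r>0$, let $\phi_k(r)$ and $\bar q_k(r)$ be the averages of $-\omega'b_k(r\omega)$ and $q_k(r\omega)$ over unit vectors $\omega$. The divergence theorem gives
$$\bar q_k=2r^{1-p}(r^{p-1}\phi_k)'.$$
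Put $\eta_k=r_k\omega$ in (7) and average over $\omega$. Jensen's inequality yields
$$\Big(\sum_kc_k\phi_k(r_k)\Big)^2\le\sum_kc_k^2\bar q_k(r_k).$$
Note that $\bar q_k(r)=0$ forces $\phi_k(r)=0$. Choose $c_k=\phi_k(r_k)/\bar q_k(r_k)$, with $0/0=0$. This gives $\sum_k\phi_k(r_k)^2/\bar q_k(r_k)\le1$. Since the radii are arbitrary, the numbers $A_k=\sup_r\phi_k^2/\bar q_k$ satisfy $\sum_kA_k\le1$.

We use the following implication, valid for $A\ge0$ and differentiable $\phi$:
$$\phi^2\le2Ar^{1-p}(r^{p-1}\phi)'\ \text{ for all }r>0\quad\Longrightarrow\quad r\phi(r)\le2A(p-2).\tag{8}$$
It is trivial for $A=0$. Otherwise $j=r^{p-1}\phi$ is nondecreasing. If $j(R)>0$, integrate $j'/j^2\ge r^{1-p}/(2A)$ over $[R,\infty)$. The result is $1/j(R)\ge R^{2-p}/(2A(p-2))$, which proves (8).

Thus $r\phi_k(r)\le a_k$, where $a_k=2(p-2)A_k$. Let $S$ consist of the $m$ groups with the smallest $A_k$. Then
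$$d:=\sum_{k\in S}a_k\le2m(p-2)/K.\tag{9}$$
Fix $c$ with support $S$, and suppose that $\delta_c$ is admissible. It suffices to show that $d\ge p-2$, and that $d>p$ if $\delta_c$ is proper Bayes.

**Step 2: each $g_k$ with $k\in S$ is a bounded gradient.** We use a standard complete class theorem ([6, Theorem 4A.12]; [8, Chapter 5, Theorem 7.15]). Suppose the sampling densities are everywhere positive, and the loss is continuous, strictly convex in the action and tends to infinity with it. Then every admissible estimator is an almost everywhere limit of Bayes estimators for finitely supported priors.

By (4), these Bayes estimators are gradients of convex functions of $t$. Gradients of convex functions which converge on a dense set are locally uniformly bounded. A subsequence of the functions, normalized to vanish at zero, then converges locally uniformly to a convex function. Consequently, for almost every $s$, the map $t\mapsto\delta_c(t,s)$ agrees almost everywhere with the gradient of a convex function.

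By Fubini's theorem, $-\int\delta_c(\nabla_t\varphi)'\,dz$ is symmetric and positive semidefinite for every smooth, compactly supported $\varphi\ge0$. Take $\varphi=\prod_l\varphi_l(z_l)$, where each $\varphi_l$ is a probability density. The matrix becomes
$$V+\sum_lc_l^2J_l,\qquad J_l=-\int g_l(\nabla\varphi_l)'.$$
Fix $k\in S$, and dilate every $\varphi_l$ with $l\ne k$ by a factor $R\to\infty$. By (6), the corresponding $J_l$ are $O(1/R)$. Hence $V+c_k^2J_k$ is symmetric and positive semidefinite for every $\varphi_k$.

This says that $g_k(y)+Vy/c_k^2$ has a symmetric positive semidefinite distributional derivative. It is therefore the gradient of a convex function. In particular, $g_k=\nabla\ell_k$ almost everywhere for a locally Lipschitz $\ell_k$.

To bound this gradient, fix a point $x$ where $\ell_k$ is differentiable, and put $f(y)=\nabla\ell_k(y)+V(y-x)/c_k^2$. Convexity gives $f(y)'(y-x)\ge f(x)'(y-x)$. Integrate over the half of the unit ball around $x$ on which the right side is nonnegative. This yields
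$$\|\nabla\ell_k(x)\|=\|f(x)\|\le C\int_{\|y-x\|\le1}\|f(y)\|\,dy.$$
By (6) the bound is uniform in $x$, so $\ell_k$ is Lipschitz.

**Step 3: a pointwise lower bound for $\ell_k$.** Let $\psi_k(\eta_k)=\mathrm E\,\ell_k(z_k)$. Then $\nabla\psi_k=b_k$ and $|\psi_k-\ell_k|\le C$. The mean of $\psi_k$ over the sphere of radius $r$ has derivative $-\phi_k(r)\ge-a_k/r$. For $r\ge1$, this mean is therefore at least $-a_k\log r-C$.

The positive function $u=e^{\psi_k/2}$ is superharmonic, because
$$\Delta u=\tfrac14u\,(\|b_k\|^2-q_k)\le0.$$
So $u(x)$ is at least its Poisson integral over the sphere of radius $2\langle x\rangle$ around the origin. The Poisson kernel at $x$, relative to the uniform distribution on that sphere, is at least $\frac34(\frac23)^p$. Jensen's inequality now gives $\psi_k(x)\ge-a_k\log\langle x\rangle-C$, and the same bound follows for $\ell_k$.

Put $\mu(t,s)=\exp\sum_{k\in S}\ell_k(c_kt+s_k)$. Since $\langle c_kt+s_k\rangle\le C\langle t\rangle\langle s\rangle$, we have
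$$\delta_c=\hat\beta_c+\nabla_t\log\mu,\qquad \mu\ge\mu_0:=C^{-1}\langle s\rangle^{-d}\langle t\rangle^{-d}.\tag{10}$$

**Step 4: a dominating estimator.** Suppose that $\epsilon=p-2-d$ is positive, and define
$$h=-\epsilon\,\frac{\mu_0}{\mu}\,\frac{t}{\langle t\rangle^2}.$$
This function is bounded and Lipschitz in $t$. We have $\operatorname{div}_t(t\langle t\rangle^{-d-2})\ge\epsilon\langle t\rangle^{-d-2}$ and $\mu_0/\mu\le1$. Hence (3) gives
$$\begin{aligned}\mathrm{MSE}(\delta_c+h)-\mathrm{MSE}(\delta_c)&=\mathrm E\Big[\frac{2\operatorname{div}_t(\mu h)}{\mu}+\|h\|^2\Big]\\&\le-\epsilon^2\,\mathrm E\,\frac{\mu_0}{\mu\langle t\rangle^2}<0.\end{aligned}$$
This contradicts admissibility. So $d\ge p-2$, and (9) gives $K\le2m$.

Finally, suppose $\delta_c$ is proper Bayes, with marginal density $M$. By (4) and (10), $M(\cdot,s)$ is a positive multiple of $\mu(\cdot,s)$ for almost every $s$. Since $M$ is integrable, (10) forces $d>p$. Then (9) gives $Kp<2m(p-2)$. ∎

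## C Proof of Theorem 3

We keep the notation of Step 1 above. The variables $\delta_1$ and $\delta_2$ are independent and their difference has a finite second moment, so each has one too. Thus (7) holds for $c=(1,-1)$.

Put $\eta_1=r\omega$ and $\eta_2=-r\omega$, and average over $\omega$. This gives $(\phi_1+\phi_2)^2\le\bar q_1+\bar q_2$. By (8),
$$\phi_1(r)+\phi_2(r)\le2(p-2)/r.\tag{11}$$

*Part 1.* Under independent proper priors we may take $g_k=\nabla\log f_k$, where $f_k$ is the marginal probability density of $z_k$. The function $\log f_k$ is bounded above, and it is bounded below by a quadratic. Hence $\psi_k(\eta_k)=\mathrm E\log f_k(z_k)$ is finite, with gradient $b_k$.

Jensen's inequality gives $e^{\psi_k}\le\mathrm E\,f_k(z_k)$, so $\int e^{\psi_k}\le1$. It follows that $\int e^{(\psi_1+\psi_2)/2}\le1$.

By (11), however, the spherical mean of $(\psi_1+\psi_2)/2$ is at least $-(p-2)\log r-C$ for $r\ge1$. Jensen's inequality on spheres then gives
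$$\int e^{(\psi_1+\psi_2)/2}\ge C^{-1}\int_1^\infty r\,dr=\infty,$$
a contradiction.

*Part 2.* By (7), the gain is at most $q_1(\eta_1)+q_2(\eta_2)$. The mean of $q_k$ over the ball of radius $R$ is $2p\phi_k(R)/R$. The upper bound now follows from (11).

For the family of Definition 1 we have $a=p-2$. Let $\eta_1=\eta_2=\eta$ and $\|\eta\|\to\infty$. By (1) and Fatou's lemma,
$$\liminf\|\eta\|^2\,\mathrm E(-2\operatorname{div}g_k)\ge2(p-2)^2.$$
Moreover, $\|\eta\|g_k(z_k)+(p-2)\eta/\|\eta\|\to0$ in mean square. This follows by dominated convergence, since $\|\eta\|\,\|g_k(z_k)\|\le C\langle z_k-\eta\rangle$. Hence $\mathrm E\|g_1-g_2\|^2=o(\|\eta\|^{-2})$.

By (3), the gain is at least $(4(p-2)^2-o(1))\|\eta\|^{-2}$, and by Theorem 1 it is positive everywhere. The mean of $\|\eta\|^{-2}$ over the ball is $p/((p-2)R^2)$, which completes the proof. ∎

## D Proof of Theorem 4

With the notation of (2), put
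$$H=(Y'Y+\Gamma)^{-1},\quad P=YHY',\quad u=H\tau,\quad w_k=\tau_kYHe_k,\quad B_k=\Sigma_k/\tau_k,$$
where $e_1,e_2$ is the standard basis of $\mathbb R^2$. The estimator subtracts $g=Yu=w_1+w_2$ from double regression.

Differentiation gives $dg=(I-P)\,dY\,u-YH\,dY'g$. The Jacobian of $g$ in the $k$th column of $Y$ is thus $u_k(I-P)-YHe_kg'$. By Stein's identity, the MSE of (2) minus that of double regression equals $\mathrm E\,U(Y)$, where
$$U=\|g\|^2-2\sum_k\tau_ku_k\big(1-\operatorname{Tr}(B_kP)\big)+2\sum_kg'B_kw_k.\tag{12}$$
The function $U$ is bounded, because $H$, $YH$ and $P$ are.

*Sufficiency.* In our coordinates $X_1'X_1+X_2'X_2=I$, so proportional Gram matrices give $B_1=B_2=I/p$. Since $\operatorname{Tr}P\le2$ and $\|g\|^2<\tau'H\tau$,
$$U=\Big(1+\frac2p\Big)\|g\|^2-2\Big(1-\frac{\operatorname{Tr}P}{p}\Big)\tau'H\tau<\Big(\frac6p-1\Big)\tau'H\tau.$$
Hence $U<0$ for $p\ge6$.

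*Necessity.* Let $\mathrm E\,Y=RY_0$, where $Y_0$ has rank two, and let $R\to\infty$. Then $R^2\,\mathrm E\,U\to U_0$, where $U_0$ is (12) evaluated at $Y_0$ with $H=(Y_0'Y_0)^{-1}$. Indeed, $R^2U$ is uniformly bounded while $Y/R$ stays in a small neighborhood of $Y_0$, and the complementary event has exponentially small probability. Minimaxity therefore requires $U_0\le0$.

In the limit, $\tau_ku_k=g'w_k$, and $P$ is the orthogonal projection onto the span of $w_1$ and $w_2$. Consequently,
$$U_0=-\|g\|^2+2\sum_k\big[(g'w_k)\operatorname{Tr}(B_kP)+g'B_kw_k\big].$$
The map $Y_0\mapsto Y_0(Y_0'Y_0)^{-1}$ is its own inverse on $p\times2$ matrices of rank two. So $w_1,w_2$ can be any linearly independent pair.

Take orthonormal vectors $v_1,v_2$ and a real number $x$, and set
$$w_1=xv_1+v_2,\qquad w_2=(1-x)v_1-v_2.$$
Then $g=v_1$ and $P=v_1v_1'+v_2v_2'$. With $D=B_1-B_2$, the quantity $U_0$ is affine in $x$, with slope
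$$2\,(2v_1'Dv_1+v_2'Dv_2).$$
Since $U_0\le0$ for all $x$, this slope vanishes. It also vanishes with $v_1$ and $v_2$ exchanged, so $v_1'Dv_1=0$ for every unit vector $v_1$.

Thus $D=0$, which means that the Gram matrices are proportional. Then $B_1=B_2=I/p$ and $U_0=6/p-1$, so $p\ge6$. ∎
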